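\documentclass{article}

\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\f}{\bs{f}}
\newcommand{\e}{\bs{e}}
\newcommand{\m}{\bs{m}}
\newcommand{\br}{\bs{r}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bS}{\bs{S}}
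\newcommand{\bV}{\bs{V}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bdel}{\bs{\delta}}
\newcommand{\Tstar}{\bs{\theta}^*}
\newcommand{\Sig}{\bs{\Sigma}}
\newcommand{\eye}{\bs{I}_d}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\Dhat}{\widehat{\Delta}}
\newcommand{\sighat}{\widehat{\sigma}}
\newcommand{\Ehat}{\widehat{\mathcal{E}}}

\begin{document}

\begin{center}
{\bf\Large The price of reactive contexts for model selection\\[2pt] in linear contextual bandits}
\vspace*{.2in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Known guarantees for choosing between a multi-armed bandit and a $d$-dimensional linear contextual bandit weaken as ``feature diversity'' is relaxed, and the strongest of them keep the context distribution fixed.
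We ask what diversity is worth when that distribution can be refit to past rewards, up to $J$ times.
For a constant number of arms $K$, horizon $T$ and arm-averaged diversity $\gamma\in[0,1/K]$, we determine the Pareto frontier up to logarithmic factors.
If the regret on multi-armed instances is held to $B\ge\sqrt T$, the best possible regret on linear instances is
\[
\sqrt{dT}+T\min\Big\{\frac dB,\ \frac{\sqrt{Jd}}{B},\ \frac1{B^{1/3}},\ \Big(\frac{d}{\gamma B^2}\Big)^{1/\min\{K,3\}}\Big\}.
\]
One efficient algorithm attains this without knowing $\gamma$ or $J$.
With unlimited refits, the largest $\alpha$ for which rates of the form $(T^{1-\alpha},d^\alpha T^{1-\alpha})$ are possible is $1/2$ if every arm is diverse, $\sqrt2-1$ under arm-averaged diversity with $K\ge3$, and $(\sqrt3-1)/2$ with no diversity.
The last two exceed the exponents $1/3$ and $1/6$ that earlier work obtained for iid contexts.
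\end{abstract}

\section{Introduction}

In a \emph{contextual bandit (CB)} problem, a learner sees features for each of $K$ actions, takes one action, and observes only its reward.
The first modeling decision is whether to use the features at all.
A multi-armed bandit (MAB) algorithm ignores them, and may suffer linear regret if they matter.
A linear CB algorithm uses them, and guarantees regret of order $\sqrt{dT}$ where $\sqrt T$ would have been possible if they do not.
\emph{Model selection} asks the learner to make this decision from data.
Treating $K$ as a constant, Muthukumar and Krishnamurthy~\cite{mk} consider two targets, the second taken from~\cite{fklopen}.
\begin{center}
\textit{\textbf{Objective 1.} Regret $\Ot(\sqrt T)$ on MAB instances and $\Ot(\sqrt{dT})$ on linear instances, with one algorithm.}

\smallskip
\textit{\textbf{Objective 2.} Regret $\Ot(T^{1-\alpha})$ and $\Ot(d^\alpha T^{1-\alpha})$ respectively, for some $\alpha\in(0,1/2]$.}
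\end{center}
They arrange the known results in three levels.
If the features of every arm have a well-conditioned covariance matrix, one can take $\alpha=1/2$~\cite{osom}.
If only the average of these matrices is well-conditioned, one can take $\alpha=1/3$~\cite{fkl}.
Their own algorithm needs no conditioning and gives $\alpha=1/6$.

The last result replaces diversity by stationarity: iid contexts let the learner estimate the covariance once and rely on it afterwards.
In practice, feature extractors are periodically retrained on logged rewards, so the context distribution reacts to the very noise that a misspecification test must average out.
For a fixed model class this does no harm, as $\Ot(\sqrt{dT})$ regret remains possible~\cite{squarecb}.
For model selection it raises the following question.
\begin{center}
\textit{At what rate can diversity and stationarity of the contexts be exchanged for one another?\\ In particular, are the three levels of diversity truly different once contexts react to rewards?}
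\end{center}

\subsection{Our contributions}

We answer both parts for the MAB-vs-linear problem, up to logarithmic factors.
\begin{itemize}
\item We give an algorithm, \textsc{ModCB.R}, that attains the trade-off displayed in the abstract for all diversity levels and all numbers of refits at once (Theorem~\ref{thm:upper}).
Its main ingredient is a fast test that never estimates a covariance matrix.
The test collects a direction from pulls of nearly optimal arms, and checks that direction on a much smaller number of uniform pulls.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}).
The hard environment does not use the true parameter.
At each refit, it shrinks the features along the current ridge regression estimate as far as diversity allows.
\item We deduce that the three levels are strictly separated, with optimal exponents $1/2$, $\sqrt2-1$ and $(\sqrt3-1)/2$ (Corollary~\ref{cor:exponents}).
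The middle level depends on the number of arms: under arm-averaged diversity, Objective~1 is achievable with two arms and impossible with three.
\end{itemize}

\subsection{Related work}

\paragraph{Corralling approaches.}
Running several base algorithms under a master~\cite{corral} can tolerate adaptive contexts~\cite{balancing,mz}.
The resulting trade-off has the form $(B,dT/B)$, which is the first term of our frontier and meets neither objective.
Marinov and Zimmert~\cite{mz} show that this form is optimal for general policy classes against an adaptive adversary.
In that construction the guarantee for the small class is demanded on instances whose rewards do depend on the context, so it does not constrain our problem.
Related frontiers for non-contextual bandits appear in~\cite{lattimore,zn}.
Our lower bound shares with these works the device of a safe arm that reveals nothing.

\paragraph{Statistical approaches.}
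The closest works are~\cite{osom,fkl,mk}, whose test-then-switch design we follow.
All three fix the context covariance, and~\cite{osom} names adversarial contexts as a direction for future work.
The algorithms of~\cite{fkl,mk} rest on estimators of signal strength with error of order $\sqrt d/n$ from $n$ iid samples~\cite{dicker,kv}.
The detection rates $\sqrt d/n$ and $1/\sqrt n$ for non-adaptive regression are classical~\cite{itv}.
Our exploration probabilities are a form of inverse gap weighting~\cite{al,squarecb}.

\paragraph{Inference from adaptively collected data.}
The recursion in our Algorithm~\ref{alg:replicate} is a version of the $\bs W$-decorrelation of Deshpande et al.~\cite{dmst}, who used it to build confidence intervals for linear functionals.
We apply it to a data-dependent direction in order to test a quadratic functional.
It is known that adaptive designs can make a single coordinate harder to estimate by a factor of $\sqrt d$~\cite{khamaru,lin}, and our lower bound is in the same spirit.
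These works do not consider the regret paid for the data, which is what produces our exponents.

\section{Setup}

\paragraph{Notation.}
Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm, $\|\bv\|_{\bs M}^2=\bv^\top\bs M\bv$, $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$.
Throughout, $K\ge2$ and $2\le d\le T$.
The notation $\Ot(\cdot)$ hides powers of $\log T$ and constants depending only on $K$.

\subsection{The bandit-vs-contextual bandit problem with refits}

We keep the reward model of~\cite{mk}.
In round $t$ the learner sees contexts $\x_{1,t},\dots,\x_{K,t}\in\R^d$, picks an arm $A_t$ using fresh randomness, and observes $G_{A_t,t}$, where
\[
G_{i,t}=\mu_i+\lin{\x_{i,t},\Tstar}+W_{i,t},\qquad |\mu_i|\le1,\qquad\|\Tstar\|\le1 .
\]
The noise variables are iid, centered, $1$-sub-Gaussian, and independent of everything that precedes them.
Their law, and its variance $\sigma^2$, are unknown.
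We write $\cH_t$ for the history up to the end of round $t$.

The tuple of contexts is drawn afresh in each round from a \emph{current law}.
Before round $t$ the environment may \emph{refit}, that is, replace this law.
Both the decision and the new law may depend on $\cH_{t-1}$ and on the parameters.
The learner is told that a refit has occurred but is never shown the law.
The refits divide the rounds into \emph{epochs}.
As in~\cite{mk}, each law is centered and $1$-sub-Gaussian: $\E\exp\lin{\bv,\x_i}\le\exp(\|\bv\|^2/2)$ for all $\bv$ and $i$.
We write $\Sig_i\preceq\eye$ for the covariance of $\x_i$ under it.

\begin{definition}
For $\gamma\in[0,1]$ and $J\in[T]$, the class $\cI(\gamma,J)$ consists of the instances that almost surely have at most $J$ epochs, each satisfying the arm-averaged diversity condition $\frac1K\sum_i\Sig_i\succeq\gamma\eye$.
\end{definition}

Thus $\cI(0,1)$ is the setting of the universal result of~\cite{mk}, and $\cI(\gamma,1)$ carries the assumption of~\cite{fkl}.
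In $\cI(\gamma,T)$ the law may change in every round, and the announcements need carry no information.
We measure the expected pseudo-regret
\[
\E\sum_{t=1}^T\Big(\max_i\big(\mu_i+\lin{\x_{i,t},\Tstar}\big)-\mu_{A_t}-\lin{\x_{A_t,t},\Tstar}\Big).
\]
It is denoted $R_T^S$ on \emph{simple} instances, those with $\Tstar=\bs0$, and $R_T^C$ on general ones.

\subsection{Meta-algorithm and detection thresholds}\label{sec:meta}

The algorithms of~\cite{osom,fkl,mk} play a MAB algorithm, possibly with added exploration, and switch permanently to a linear CB algorithm when a test rejects $\Tstar=\bs0$.
What a test can detect on a set of rounds $I$ is governed by the \emph{energy}
\[
\cE(I):=\sum_{t\in I}\lin{\x_{A_t,t},\Tstar}^2,
\]
an unnormalized empirical version of the square-loss gap of~\cite{fkl,mk}.

The following informal calculation explains our rates.
With a regret budget $B$ on simple instances, an arm with gap $\eps$ can be pulled $n=B/\eps$ times.
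A signal of size slightly above $\eps$ on that arm costs $\eps T$ if it is missed, and it leaves energy $n\eps^2=\eps B$ in those pulls.
So the critical $\eps$ is the one at which $\eps B$ reaches the detection threshold of the best available test.
Table~\ref{tab:tests} lists four tests, and leads us to define
\begin{equation}\label{eq:phi}
\eps^*:=\min\Big\{\frac dB,\ \frac{\sqrt{Jd}}{B},\ \frac1{B^{1/3}},\ \Big(\frac{d}{\gamma B^2}\Big)^{1/q}\Big\},
\qquad \Phi(B,\gamma,J):=\sqrt{dT}+\eps^*T,
\end{equation}
where $q:=\min\{K,3\}$ and the last term of the minimum is $+\infty$ if $\gamma=0$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Test & What it relies on & Detectable energy & Critical $\eps$\\
\midrule
Plug-in & linearity only & $d$ & $d/B$\\
Epoch & few refits & $\sqrt{Jd}$ & $\sqrt{Jd}/B$\\
Variance & a common noise law & $\sqrt n$ & $B^{-1/3}$\\
Replication & diversity, and $m=\eps^{q-2}n$ uniform pulls & $\sqrt{nd/(\gamma m)}$ & $(d/(\gamma B^2))^{1/q}$\\
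\bottomrule
\end{tabular}
\caption{The four tests in \textsc{ModCB.R}, with logarithmic factors omitted.}\label{tab:tests}
\end{table}

\section{Main results}

\subsection{A universal algorithm for reactive contexts}\label{sec:alg}

The only tuning parameter of \textsc{ModCB.R} (Algorithm~\ref{alg:main}) is the budget $B\ge\sqrt T$.
Replacing $B$ by $\min\{B,\sqrt{dT}\}$ changes $\Phi$ by at most a factor of two, so we assume $B\le\sqrt{dT}$ when describing and analyzing it.
Let $\ell:=C_0\log T$, where $C_0$ is a large enough constant depending only on $K$.
The set of \emph{scales} is $\cG:=\{1,\frac12,\frac14,\dots\}\cap[\sqrt{d/T},1]$.

\paragraph{When to explore.}
Let $N_{i,t}$ be the number of pulls of arm $i$ before round $t$, and $\muhat_{i,t}$ their average reward (zero if there are none).
Set
\[
w_{i,t}:=\sqrt{\ell/\max\{N_{i,t},1\}},\quad U_{i,t}:=\muhat_{i,t}+w_{i,t},\quad i_t\in\arg\max_iU_{i,t},\quad\Dhat_{i,t}:=U_{i_t,t}-U_{i,t}.
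\]
In an \emph{ordinary} round the algorithm selects at most one pair $(i,\eps)$ with $i\ne i_t$ and $\eps\in\cG$, each with probability
\begin{equation}\label{eq:probe}
p_{i,t}(\eps):=\frac{B}{\ell T(\Dhat_{i,t}+\eps)}.
\end{equation}
It then plays $i$ and calls the round an \emph{$\eps$-probe}.
If no pair is selected it plays $i_t$.
Since $B\le\eps T$, the probabilities~\eqref{eq:probe} sum to at most $K|\cG|/\ell\le1/2$.
Let $\cP_\eps(t)$ be the set of $\eps$-probes up to round $t$.
Whenever $|\cP_\eps(t)|$ reaches a multiple of some $n\in\{1,2,4,\dots\}$, the last $n$ of these probes form a \emph{block}.

\begin{algorithm}[t]
\caption{\textsc{ModCB.R}. The plug-in test is run after every round before the switch, including the rounds inside Algorithm~\ref{alg:replicate}. Execution stops after round $T$.}\label{alg:main}
\begin{algorithmic}
\LOOP
\STATE Play an ordinary round according to~\eqref{eq:probe}.
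\IF{the round is an $\eps$-probe}
\STATE Run the epoch test at scale $\eps$, and the variance test on each block just completed.
\STATE Then run the replication test on each of these blocks in turn.
\ENDIF
\ENDLOOP
\STATE As soon as any test fires, leave the loop and run \textsc{SquareCB}~\cite{squarecb} as in Lemma~\ref{lem:squarecb}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Replicate$(\bS,m,\eta)$}\label{alg:replicate}
\begin{algorithmic}
\STATE $\br\gets\bS$ and $\Ehat\gets0$.
\FOR{each of the next $m$ rounds $t$ (\emph{replication rounds})}
\STATE Play $A_t\sim\mathrm{Unif}[K]$ and set $h_t:=\eta\lin{\x_t,\br}\,\ind{\eta\|\x_t\|^2\le1}$.
\STATE $\br\gets\br-h_t\x_t$ and $\Ehat\gets\Ehat+h_ty_t$.
\ENDFOR
\STATE Return $\Ehat$.
\end{algorithmic}
\end{algorithm}

\paragraph{The tests.}
Write $\x_t:=\x_{A_t,t}$, $y_t:=G_{A_t,t}-\muhat_{A_t,t}$ and $\sighat_t^2:=\frac1t\sum_{s\le t}y_s^2$.
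For a set of rounds $I$, let $\bS_I:=\sum_{s\in I}\x_sy_s$ and $\bV_I:=\eye+\sum_{s\in I}\x_s\x_s^\top$.
\begin{itemize}
\item The \emph{plug-in test} after round $t$ fires if $\|\bS_{[t]}\|_{\bV_{[t]}^{-1}}>2\ell\sqrt d$.
\item The \emph{variance test} on a block $I$ of size $n$, completed in round $t$, fires if $\sum_{s\in I}y_s^2-n\sighat_t^2>10\ell^2\sqrt n$.
\item The \emph{replication test} on a block $I$ of $n$ probes of scale $\eps$ calls Algorithm~\ref{alg:replicate} with
\[
\bS=\bS_I,\qquad m=\lfloor\eps^{q-2}n\rfloor,\qquad\eta=\frac{\ell\eps^2B^2}{nd},
\]
and fires if $\Ehat>2\ell\sqrt\eta\,\|\bS\|$.
\item For the \emph{epoch test}, group the $\eps$-probes into \emph{cells} according to their arm and epoch.
For a probe $s$, let $c(s)$ be the part of its cell up to and including $s$, and put $H_{ss'}:=\x_s^\top\bV_{c(s)}^{-1}\x_{s'}\,\ind{s'\in c(s)}$.
After a probe $t$ in the $k$-th epoch, the test fires if $\y^\top\bH\y-\sighat_t^2\tr\bH>\ell^3\sqrt{kd}$, where $\y$ and $\bH$ are indexed by $\cP_\eps(t)$.
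\end{itemize}

\paragraph{Why replication works.}
The inner product $\lin{\bS_I,\Tstar}$ is close to $\cE(I)$, however the contexts in $I$ were generated.
The U-statistic of~\cite{fkl,mk} in effect estimates such a product by weighting other rewards with $\lin{\x_t,\Sig^{-1}\bS_I}$, which is unbiased only if the covariance stays equal to $\Sig$.
Algorithm~\ref{alg:replicate} uses feedback instead.
It chooses each weight $h_t$ before using the reward, and steers $\sum_th_t\x_t$ towards $\bS_I$.
Diversity makes the remainder $\br$ contract geometrically whatever the environment does.
With three or more arms a uniform pull may cost constant regret, so we can afford only $m=\eps n$ of them.
With two arms it costs no more than a pull of the worse arm, and we can afford $m=n$.

\begin{theorem}\label{thm:upper}
For every $B\ge\sqrt T$, \textsc{ModCB.R} satisfies
\[
R_T^S=\Ot(B)\qquad\text{and}\qquad R_T^C=\Ot\big(\Phi(B,\gamma,J)\big)
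\]
on $\cI(\gamma,J)$, simultaneously for all $\gamma\in[0,1]$ and $J\in[T]$.
If $\Sig_i\succeq\gamma'\eye$ for every arm in every epoch, it also satisfies $R_T^C=\Ot(\sqrt{dT/\gamma'})$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof.
For $B=\sqrt T$ and $K\ge3$, the guarantee reads
\[
R_T^S=\Ot(\sqrt T),\qquad R_T^C=\Ot\Big(\sqrt{dT}+\min\big\{d\sqrt T,\ \sqrt{JdT},\ T^{5/6},\ (d/\gamma)^{1/3}T^{2/3}\big\}\Big).
\]
This improves on the pair $(T^{5/6},d^{1/6}T^{5/6})$ of~\cite{mk} and the pair $(T^{2/3},d^{1/3}T^{2/3})$ of~\cite{fkl} while dropping their iid assumption.
For bounded $J$ it gives Objective~1, so the separations below are caused entirely by refits.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $\gamma\in[0,1/K]$, $J\in[T]$ and $B\ge1$.
If an algorithm has $R_T^S\le B$ on every simple instance in $\cI(\gamma,J)$, then on some instance in $\cI(\gamma,J)$ it has
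\[
R_T^C\ge\frac{c\,\Phi(B,\gamma,J)}{\sqrt{K\log T}},
\]
where $c>0$ is a universal constant.
This holds even if the noise is standard Gaussian and the learner knows the noise law, the biases and the refitting rule.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
The construction has a safe arm with no features, and a nearly optimal arm whose features span every direction except that of the latest ridge estimate.
The missing direction is the one that a fast test needs to look at.
Diversity forces some arm to supply it, and with three arms the environment can give this task to an arm that is expensive to pull.

Together, the two theorems give the exchange rate that we asked for.
With two arms, $\Phi$ depends on $J$ and $\gamma$ only through $\min\{J,1/\gamma,d\}$, so diversity $\gamma$ is worth exactly as much as a limit of $1/\gamma$ epochs.
With more arms it is worth less: for a target regret $\eps T$, it matches a limit of $1/(\gamma\eps)$ epochs.
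We also obtain the optimal exponents in Objective~2, shown in Table~\ref{tab:exponents} and derived in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:exponents}
Let $J=T$, and fix $K\ge2$ and $\gamma\in(0,1/K]$.
The largest $\alpha\le1/2$ for which Objective~2 can be met for all $2\le d\le T$ is:
\begin{enumerate}
\item $1/2$ if $\Sig_i\succeq\gamma\eye$ for every arm, and also on $\cI(\gamma,T)$ when $K=2$;
\item $\sqrt2-1$ on $\cI(\gamma,T)$ when $K\ge3$;
\item $(\sqrt3-1)/2$ on $\cI(0,T)$.
\end{enumerate}
\end{corollary}

\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
Diversity assumption & Earlier $\alpha$ (no refits) & Optimal $\alpha$ (unlimited refits)\\
\midrule
Every arm & $1/2$~\cite{osom} & $1/2$\\
Arm-averaged, $K=2$ & $1/3$~\cite{fkl} & $1/2$\\
Arm-averaged, $K\ge3$ & $1/3$~\cite{fkl} & $\sqrt2-1\approx0.414$\\
None & $1/6$~\cite{mk} & $(\sqrt3-1)/2\approx0.366$\\
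\bottomrule
\end{tabular}
\caption{Exponents in Objective~2. Larger is better, and $\alpha=1/2$ is Objective~1.}\label{tab:exponents}
\end{table}

\section{Discussion and future work}

We have determined how diversity and stationarity substitute for each other in the MAB-vs-linear problem.
When both are absent, the plug-in and variance tests together are optimal.
Each assumption makes one further test available, and no other test improves the rate.

Several restrictions remain.
The epoch test needs refits to be announced.
The other three tests and the lower bound do not, so unannounced refits leave open only the term $\sqrt{Jd}/B$.
The variance and epoch tests use the assumption of~\cite{mk} that all arms share one noise law.
Centering of the contexts is without loss of generality for a fixed law, but is a real restriction once the law can change.
Finally, our guarantees are in expectation, and we have not pursued the dependence on $K$, gap-dependent budgets below $\sqrt T$, or longer nested sequences of linear classes.

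\begin{thebibliography}{99}\small
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{al} N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem{corral} A.~Agarwal, H.~Luo, B.~Neyshabur and R.~Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{osom} N.~Chatterji, V.~Muthukumar and P.~Bartlett. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. \emph{AISTATS}, 2020.
\bibitem{dmst} Y.~Deshpande, L.~Mackey, V.~Syrgkanis and M.~Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
\bibitem{dicker} L.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 2014.
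\bibitem{fkl} D.~Foster, A.~Krishnamurthy and H.~Luo. Model selection for contextual bandits. \emph{NeurIPS}, 2019.
\bibitem{fklopen} D.~Foster, A.~Krishnamurthy and H.~Luo. Open problem: Model selection for contextual bandits. \emph{COLT}, 2020.
\bibitem{squarecb} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{itv} Y.~Ingster, A.~Tsybakov and N.~Verzelen. Detection boundary in sparse regression. \emph{Electronic Journal of Statistics}, 2010.
\bibitem{khamaru} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey and M.~Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\bibitem{kv} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{lattimore} T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
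\bibitem{lin} L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru and C.-H.~Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.
\bibitem{mz} T.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem{mk} V.~Muthukumar and A.~Krishnamurthy. Universal and data-adaptive algorithms for model selection in linear contextual bandits. arXiv:2111.04688.
\bibitem{balancing} A.~Pacchiano, C.~Dann, C.~Gentile and P.~Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
\bibitem{zn} Y.~Zhu and R.~Nowak. Pareto optimal model selection in linear bandits. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix an instance in $\cI(\gamma,J)$.
Let $\tau$ be the round after which a test first fires, with $\tau=T$ if none does.
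Write
\[
\Delta_i:=\max_j\mu_j-\mu_i,\quad f_{i,t}:=\lin{\x_{i,t},\Tstar},\quad f_t:=f_{A_t,t},\quad e_t:=\mu_{A_t}-\muhat_{A_t,t},\quad W_t:=W_{A_t,t},
\]
so that $y_t=f_t+e_t+W_t$.
The history $\cH_{t-1}$ determines whether $t\le\tau$ and whether round $t$ is ordinary.
For $t\le\tau$, the arm and the probe label are conditionally independent of the current contexts given $\cH_{t-1}$, so we may regard them as drawn first.
The next lemma contains everything that we need from the tests.

\begin{lemma}\label{lem:tests}
On an event $\cA$ of probability at least $1-T^{-2}$, the following hold.
\begin{enumerate}
\item[(i)] $|\muhat_{i,t}-\mu_i|\le w_{i,t}$ for all $i$ and all $t\le\tau$.
\item[(ii)] If $\Tstar=\bs0$, no test fires.
\item[(iii)] $\cE([\tau])\le17\ell^2d$.
\item[(iv)] $\cE(\cP_\eps(\tau))=\Ot(\eps B)$ for every $\eps\in\cG$ with $\eps\ge\eps^*$.
\end{enumerate}
\end{lemma}

We first derive the theorem from the lemma, and then prove the lemma.

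\subsection{From the tests to the regret}

Since $\E f_{i,t}^4\le16$, the Cauchy--Schwarz inequality gives $\E\big[\ind{\cA^c}\sum_{t,i}(1+f_{i,t}^2)\big]\le5K$.
So $\cA^c$ contributes only a constant to each regret or energy below, and in particular (iii) and (iv) also hold in expectation, up to that constant.
By (i), on $\cA$ we have
\begin{equation}\label{eq:gaps}
\Dhat_{i,t}-2w_{i_t,t}\le\Delta_i\le\Dhat_{i,t}+2w_{i,t}.
\end{equation}
Moreover, $\sum_tw_{A_t,t}\le\sqrt\ell\,(K+2\sqrt{KT})=\Ot(\sqrt T)$ always.

\paragraph{The cost of exploration.}
We claim that on every instance
\begin{equation}\label{eq:M}
M:=\E\sum_{t\le\tau}\Delta_{A_t}=\Ot(B).
\end{equation}
In an ordinary round,~\eqref{eq:probe} gives $\E[\Dhat_{A_t,t}\mid\cH_{t-1}]\le K|\cG|B/(\ell T)\le B/T$.
By~\eqref{eq:gaps}, the ordinary rounds therefore contribute $M_{\rm ord}\le B+\Ot(\sqrt T)$ to $M$.

At a given scale, blocks of equal size are disjoint and there are at most $\ell$ sizes.
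So scale $\eps$ generates at most $\ell\eps^{q-2}|\cP_\eps(\tau)|$ replication rounds.
If $K\ge3$, the expectation of this number is at most $\ell B$, because $\E|\cP_\eps(\tau)|\le B/\eps$.
Each such round costs at most $2$.
If $K=2$, each costs at most $\Delta:=|\mu_1-\mu_2|$.
An ordinary round that is a probe with probability $p\le1/2$ plays each of the two arms with probability at least $p$.
Hence $\Delta\sum_\eps\E|\cP_\eps(\tau)|\le M_{\rm ord}$, and replication costs at most $\ell M_{\rm ord}$.
This proves~\eqref{eq:M}.
Together with (ii) it gives $R_T^S=\Ot(B)$.

\paragraph{The cost of ignoring the contexts.}
The rounds after $\tau$ contribute $\Ot(\sqrt{dT})$ by Lemma~\ref{lem:squarecb}.
Since $\E[f_t\ind{t\le\tau}]=0$, the earlier rounds contribute $M+\E\sum_{t\le\tau}D_t$, where $D_t:=\max_i(f_{i,t}-\Delta_i)$.
Let $\eps$ be the smallest scale that is at least $\eps^*$.
It exists because $\eps^*\le1$, and it satisfies $\sqrt{dT}\le\eps T\le2\Phi(B,\gamma,J)$.
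Let $\pi_{i,t}:=\Pr[A_t=i\mid\cH_{t-1}]$.

We use the inequality $f\le a+f^2/(4a)$ for $a>0$.
In a replication round, taking $a=\eps$ gives
\[
D_t\le\eps+\frac K{4\eps}\sum_i\pi_{i,t}f_{i,t}^2 .
\]
In an ordinary round, take $a=\Dhat_{i,t}+\eps$ and use~\eqref{eq:gaps} and $\pi_{i_t,t}\ge1/2$. On $\cA$ this gives
\[
D_t\le2w_{i_t,t}+\eps+\sum_i\frac{f_{i,t}^2}{4(\Dhat_{i,t}+\eps)}
\le4\pi_{i_t,t}w_{i_t,t}+\eps+\frac{\pi_{i_t,t}f_{i_t,t}^2}{2\eps}+\frac{\ell T}{4B}\sum_{i\ne i_t}p_{i,t}(\eps)f_{i,t}^2 .
\]
Both upper bounds are nonnegative, so we may integrate them over the whole probability space.
The arm and label are drawn independently of the current contexts, and therefore
\[
\E\sum_{t\le\tau}D_t\le\Ot(\sqrt T)+\eps T+\frac K\eps\,\E\,\cE([\tau])+\frac{\ell T}{4B}\,\E\,\cE(\cP_\eps(\tau))=\Ot(\eps T+d/\eps).
\]
Since $d/\eps\le\eps T$ and $B\le\eps T$, we conclude that $R_T^C=\Ot(\Phi(B,\gamma,J))$.

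Finally, suppose that every arm has $\Sig_i\succeq\gamma'\eye$.
Then $\gamma'\|\Tstar\|^2\,\E\tau\le\E\,\cE([\tau])=\Ot(d)$.
Hence $\E\sum_{t\le\tau}D_t\le\sqrt K\|\Tstar\|\,\E\tau\le\sqrt{KT\|\Tstar\|^2\,\E\tau}=\Ot(\sqrt{dT/\gamma'})$. \qed

\subsection{Proof of Lemma~\ref{lem:tests}}

We take $\cA$ to be the event of the following lemma, which is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:conc}
With probability at least $1-T^{-2}$, the following hold throughout rounds $t\le\tau$, for all arms and scales.
\begin{enumerate}
\item[(a)] $|\muhat_{i,t}-\mu_i|\le w_{i,t}$, \ $f_t^2\le\ell$, \ $\|\x_t\|_\infty^2\le\ell$, \ and $|\cP_\eps(t)|\le2Bt/(\eps T)+\ell$.
\item[(b)] If $I$ is a block or $I=[t]$, then
\[
\Big|\sum_{s\in I}f_sW_s\Big|\le\frac{\cE(I)}8+\ell,\quad\Big|\sum_{s\in I}e_sW_s\Big|\le\sum_{s\in I}e_s^2+\ell,\quad\Big|\sum_{s\in I}(W_s^2-\sigma^2)\Big|\le\ell\sqrt{|I|}.
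\]
\item[(c)] $\|\sum_{s\le t}\x_sW_s\|^2_{\bV_{[t]}^{-1}}\le\ell d$. For a block $I$ of size $n$, $\|\sum_{s\in I}\x_s\x_s^\top\|_\op\le\ell(n+d)$ and $\|\sum_{s\in I}\x_sW_s\|\le\ell\sqrt{nd}$.
\item[(d)] Every completed call of Algorithm~\ref{alg:replicate} has $\sum_sh_s^2\le\eta\|\bS\|^2$ and $|\sum_sh_sW_s|\le\sqrt{\ell\eta}\,\|\bS\|$. If $\eta\le1/(\ell d)$ and $\eta\gamma m\ge\ell/2$, its final remainder has $\|\br\|\le\sqrt\eta\,\|\bS\|$.
\item[(e)] At every epoch test in the $k$-th epoch, with $\f,\e,\bW$ indexed like $\y$,
\begin{gather*}
\tr\bH\le\ell kd,\qquad\|\bH\bW\|\le\ell\sqrt{kd},\qquad|\f^\top(\bH+\bH^\top)\bW|\le\|\f\|^2/8+Kk\ell,\\
|\bW^\top\bH\e|\le\|\bH\e\|^2+\ell,\qquad|\bW^\top\bH\bW-\sigma^2\tr\bH|\le\ell^2\sqrt{kd}.
\end{gather*}
\end{enumerate}
\end{lemma}

The rest of the proof is deterministic.
Claim (i) is part of (a), and it implies
\begin{equation}\label{eq:e}
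\sum_{t\le\tau}e_t^2\le\ell K(2+\log T)\le\ell^2 .
\end{equation}
Fix a scale $\eps$ and write $\rho:=\eps B\ge1$.
For each test we check that it cannot fire when $\Tstar=\bs0$, which proves (ii), and we record what follows when it passes.

\paragraph{1. The plug-in test.}
Let $\bs M:=\sum_{s\le t}\x_s\x_s^\top$.
By (c) and~\eqref{eq:e},
\[
\|\bS_{[t]}-\bs M\Tstar\|_{\bV_{[t]}^{-1}}\le\ell+\sqrt{\ell d}\le2\ell\sqrt d,
\]
so the test cannot fire when $\Tstar=\bs0$.
Since $z^2/(1+z)\ge z-1$ for $z\ge0$, we have $\|\bs M\Tstar\|^2_{\bV_{[t]}^{-1}}\ge\cE([t])-1$.
Passing therefore implies $\cE([t])\le1+16\ell^2d$.
Applying this at $t=\tau-1$ and adding $f_\tau^2\le\ell$ proves (iii).
From (iii), (a) and $d/T\le\eps^2$ we also get, for $t\le\tau$,
\begin{equation}\label{eq:share}
\frac{|\cP_\eps(t)|}t\,\cE([t])\le\frac{2B}{\eps T}\cdot17\ell^2d+\ell^2\le35\ell^2\rho .
\end{equation}

\paragraph{2. The variance test.}
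Expand $y_s^2$ and use $f^2/2-e^2\le(f+e)^2\le2f^2+2e^2$, together with (b) and~\eqref{eq:e}.
If $I$ is a block or $I=[t]$, this gives
\begin{equation}\label{eq:squares}
\tfrac14\cE(I)-5\ell^2\sqrt{|I|}\ \le\ \sum_{s\in I}y_s^2-|I|\sigma^2\ \le\ 3\cE(I)+5\ell^2\sqrt{|I|}.
\end{equation}
Apply~\eqref{eq:squares} to the block and to $[t]$, noting that $n/\sqrt t\le\sqrt n$.
When $\Tstar=\bs0$ the statistic is at most $10\ell^2\sqrt n$, so the test does not fire.
In general, by~\eqref{eq:share}, it is at least $\frac14\cE(I)-10\ell^2\sqrt n-105\ell^2\rho$.
A block that passes therefore has
\begin{equation}\label{eq:varpass}
\cE(I)=\Ot(\sqrt n+\rho).
\end{equation}

\paragraph{3. The replication test.}
At the end of a call we have $\sum_sh_s\x_s=\bS-\br$.
Hence, by (d) and~\eqref{eq:e},
\begin{equation}\label{eq:rep}
\big|\Ehat-\lin{\bS-\br,\Tstar}\big|=\Big|\sum_sh_s(e_s+W_s)\Big|\le2\ell\sqrt\eta\,\|\bS\|,
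\end{equation}
and the test does not fire when $\Tstar=\bs0$.
Now suppose that a block $I$ of size $n$ passes, and that
\begin{equation}\label{eq:repcond}
\eps^q\ge\frac d{\gamma B^2},\qquad\rho<d,\qquad n>\ell^2\rho^2 .
\end{equation}
We show that $\cE(I)=\Ot(\rho)$.
The first condition says that $\gamma\eps^{q-2}\rho^2\ge d$.
In particular $\eps^{q-2}n\ge1$, so $m\ge\eps^{q-2}n/2$.
With $\eta=\ell\rho^2/(nd)$ we obtain $\eta\le1/(\ell d)$ and $\eta\gamma m\ge\ell/2$.
Thus $\|\br\|\le\sqrt\eta\|\bS\|$ by (d), and passing together with~\eqref{eq:rep} gives $\lin{\bS,\Tstar}\le5\ell\sqrt\eta\|\bS\|$.
On the other hand, by (b), (c) and~\eqref{eq:e},
\[
\lin{\bS,\Tstar}=\sum_{s\in I}f_sy_s\ge\tfrac12\cE(I)-2\ell^2,\qquad
\|\bS\|\le\sqrt{\ell(n+d)}\big(\sqrt{\cE(I)}+\ell\big)+\ell\sqrt{nd}.
\]
We have $\eta nd=\ell\rho^2$, and $\eta(n+d)\le\ell\rho+1$ because $\rho<d$.
Combining these bounds gives $\cE(I)=\Ot(\sqrt{\rho\,\cE(I)}+\rho)$, that is, $\cE(I)=\Ot(\rho)$.

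\paragraph{4. The epoch test.}
The matrix $\bH$ is block diagonal over at most $Kk$ cells.
By Lemma~\ref{lem:ridge}, $\|\bH\|_\op\le2$ and $\|\f-\bH\f\|^2\le Kk$.
Write the statistic as $Z_1+Z_2+Z_3$, where
\begin{align*}
Z_1&:=\f^\top\bH\f+\f^\top(\bH+\bH^\top)(\e+\bW),\\
Z_2&:=(\e+\bW)^\top\bH(\e+\bW)-\sigma^2\tr\bH,\qquad Z_3:=(\sigma^2-\sighat_t^2)\tr\bH .
\end{align*}
By (e) and~\eqref{eq:e}, $|Z_2|\le9\ell^2\sqrt{kd}$.
By~\eqref{eq:squares} and $\tr\bH\le\min\{|\cP_\eps(t)|,\ell kd\}$,
\[
|Z_3|\le\frac{3|\cP_\eps(t)|}t\,\cE([t])+5\ell^2\sqrt{\ell kd}.
\]
When $\Tstar=\bs0$ we have $Z_1=0$ and $\cE([t])=0$, so the statistic is at most $\ell^3\sqrt{kd}$ and the test does not fire.
In general,
\[
Z_1\ge\|\f\|^2-\sqrt{Kk}\,\|\f\|-4\ell\|\f\|-\tfrac18\|\f\|^2-Kk\ell\ge\tfrac12\|\f\|^2-\Ot(k).
\]
Using~\eqref{eq:share} and $k\le J$, passing implies
\begin{equation}\label{eq:epochpass}
\cE(\cP_\eps(t))=\|\f\|^2=\Ot\big(J+\sqrt{Jd}+\rho\big).
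\end{equation}

\paragraph{5. Combining the tests.}
It remains to prove (iv), so let $\eps\ge\eps^*$.
If $\rho\ge d$, the claim follows from (iii).
Assume $\rho<d$, so that $\eps$ is at least one of the last three terms in~\eqref{eq:phi}.
The last $\eps$-probe has energy at most $\ell$, and we set it aside.
Every test triggered by an earlier $\eps$-probe was completed and passed, since an ordinary round followed.

If $\eps\ge\sqrt{Jd}/B$, then $\sqrt{Jd}\le\rho<d$. Hence $J\le\rho$, and~\eqref{eq:epochpass} proves the claim.
Otherwise, use the binary expansion of the number of earlier $\eps$-probes to partition them into at most $\ell$ blocks.
By~\eqref{eq:varpass}, each block of size $n\le\ell^2\rho^2$ has energy $\Ot(\rho)$.
If $\eps\ge B^{-1/3}$, there are no larger blocks, because (a) gives $|\cP_\eps(\tau)|\le2B/\eps+\ell\le2\rho^2+\ell\le\ell^2\rho^2$.
In the remaining case, every larger block satisfies~\eqref{eq:repcond} and has energy $\Ot(\rho)$ by Step~3. \qed

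\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The construction.}
Fix a signal size $\omega\in(0,1/120]$ and an integer $n\ge1$ with $n\omega^2\le10^{-4}d$.
Let $\lambda:=\omega^2/d$ and $b:=\lceil n/J\rceil$.
The noise is $\mathcal N(0,1)$, and the biases are $\mu_1=0$, $\mu_2=-\omega/100$ and $\mu_i=-1$ for $i\ge3$.
Call a pull \emph{informative} if $A_t\ne1$, and let $N_t$ count the informative pulls up to round $t$.
The environment maintains the ridge estimate
\[
\m_t:=\bC_t\sum_{s\le t}\x_s(G_{A_s,s}-\mu_{A_s}),\qquad\bC_t:=\Big(\lambda^{-1}\eye+\sum_{s\le t}\x_s\x_s^\top\Big)^{-1}.
\]
It chooses a law at the start, and refits after informative pulls number $b,2b,\dots,(J-1)b$.
Each time, it picks by a fixed measurable rule an orthonormal basis $\bu_1,\dots,\bu_d$ such that the current estimate is a multiple of $\bu_1$.
With fresh independent uniform signs $\xi_1,\dots,\xi_d$ in each round, the contexts are
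\[
\x_{i,t}=\ind{i=2}\sum_{j=2}^d\xi_j\bu_j+\ind{i=q}\sqrt{K\gamma}\,\xi_1\bu_1 .
\]
Since $K\gamma\le1$, these are $1$-sub-Gaussian and satisfy $\|\x_{i,t}\|^2\le d$ and $K\gamma\eye\preceq\sum_i\Sig_i\preceq\eye$.
So every parameter $\bth$ in the unit ball yields an instance in $\cI(\gamma,J)$.

Let $P$ be the law of the interaction when $\bth=\bs0$, and $Q$ its law when $\bth\sim\mathcal N(\bs0,\lambda\eye)$.
The context laws depend only on the observed history.
Hence under $Q$, given $\cH_{t-1}$, the current contexts and $A_t$, we have $\bth\sim\mathcal N(\m_{t-1},\bC_{t-1})$.
In particular $(\m_t)$ is a $Q$-martingale.
It moves only at informative pulls, where its increment has conditional second moment
\[
\frac{\|\bC_{t-1}\x_t\|^2}{1+\x_t^\top\bC_{t-1}\x_t}\le\lambda^2d=\frac{\omega^4}d .
\]
Let $\m^{(j)}$ be its value after $j$ informative pulls, or $\m_T$ if there are fewer.
By orthogonality of martingale increments,
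\begin{equation}\label{eq:increments}
\E_Q\|\m^{(j)}-\m^{(j')}\|^2\le(j-j')\,\omega^4/d\qquad(j\ge j'\ge0).
\end{equation}

The theorem follows from two lemmas.
The first says that few informative pulls mean large regret under $Q$.
The second says that a learner with a small budget under $P$ makes few informative pulls under $Q$.

\begin{lemma}\label{lem:regret}
If $Q(N_T\le n)\ge1/2$, then the regret is at least $\omega T/40$ for some $\bth$ with $\|\bth\|\le1$.
\end{lemma}

\begin{lemma}\label{lem:kl}
Let $c_0:=10^{-7}$, $\beta:=2\log(8T)$, and
\[
\omega:=c_0\min\Big\{\frac dB,\ \frac{\sqrt{Jd/\beta}}B,\ \frac1{B^{1/3}},\ \Big(\frac d{K\gamma B^2}\Big)^{1/q}\Big\},\qquad n:=\Big\lfloor\frac{400B}\omega\Big\rfloor .
\]
If the regret under $P$ is at most $B$, then $Q(N_T\le n)\ge1/2$.
\end{lemma}

The parameters in Lemma~\ref{lem:kl} are admissible, since $\omega\le c_0$ and $n\omega^2\le400c_0d$.
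The two lemmas then give an instance with regret at least $c_0\eps^*T/(40\sqrt{K\beta})$.
Separately, Lemma~\ref{lem:regret} with $n=T$ and $\omega=\sqrt{d/T}/120$ gives an instance with regret at least $\sqrt{dT}/4800$.
The larger of these two bounds proves Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $a_t:=\max_i|\lin{\x_{i,t},\m_{t-1}}|$ and $v_t:=\x_{2,t}^\top\bC_{t-1}\x_{2,t}\le\omega^2$.
Condition on $\cH_{t-1}$, the current contexts and $A_t$.
The played arm has expected reward at most $a_t$.
The better of arms $1$ and $2$ has mean reward at least $\lin{\x_{2,t},\bth-\m_{t-1}}_+-a_t-\omega/100$.
So the conditional expected regret of round $t$ is at least
\[
\sqrt{\frac{v_t}{2\pi}}-2a_t-\frac\omega{100}\ \ge\ \frac{v_t}{3\omega}-2a_t-\frac\omega{100}.
\]
Consider the event $F_t:=\{N_{t-1}\le n\}$, which is determined by $\cH_{t-1}$ and has probability at least $1/2$.
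Since $\bC_{t-1}\succeq\lambda\eye-\lambda^2\sum_{s<t}\x_s\x_s^\top$, on $F_t$ we have
\[
\E_Q[v_t\mid\cH_{t-1}]\ge\sum_{j\ge2}\bu_j^\top\bC_{t-1}\bu_j\ge\lambda(d-1)-\lambda^2nd\ge0.49\,\omega^2 .
\]
Also $\E_Q[a_t\mid\cH_{t-1}]\le\|\m_{t-1}\|$, because $\sum_i\Sig_i\preceq\eye$.
On $F_t$, the vector $\m_{t-1}$ agrees with the martingale stopped at the $n$-th informative pull.
So~\eqref{eq:increments} gives $\E_Q[a_t\ind{F_t}]\le\sqrt{n\omega^4/d}\le\omega/100$.
The regret of a round is nonnegative off $F_t$, and its expectation is therefore at least $(0.49/6-0.03)\omega\ge\omega/20$.

It remains to discard large parameters.
For a fixed $\bth$ with $\|\bth\|>1$, the expected regret of a round is at most $1+2\|\bth\|\le3\|\bth\|^2$.
Such parameters thus contribute at most $3\omega^2T\le\omega T/40$ to the regret under $Q$, and the unit ball contributes at least $\omega T/40$.
\end{proof}

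\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Let $L_t:=-\sum_{s\le t}\mu_{A_s}$.
By Markov's inequality, $P(L_T\le4B)\ge3/4$.
If $L_t\le4B$, then $N_t\le n$, and arm $q$ has been pulled at most $n':=400B\omega^{q-3}$ times.
Cut the transcript at the first round with $L_t>4B$, after the arm is chosen and before its reward is revealed.
The cut transcript determines whether $L_T\le4B$.
By Pinsker's inequality, it suffices to show that its laws $Q'$ and $P'$ satisfy $\mathrm{KL}(Q'\|P')\le1/8$.

The two laws differ only in the conditional distribution of $G_{A_t,t}-\mu_{A_t}$.
This is $\mathcal N(0,1)$ under $P$, and $\mathcal N(\lin{\x_t,\m_{t-1}},1+\x_t^\top\bC_{t-1}\x_t)$ under $Q$.
For $v\ge0$ we have $\mathrm{KL}(\mathcal N(a,1+v)\,\|\,\mathcal N(0,1))\le a^2/2+v^2/4$.
Let $\bar\m_t$ be the estimate from which the law of round $t$ was built, and let $\bdel_t:=\m_{t-1}-\bar\m_t$.
The chain rule gives
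\[
\mathrm{KL}(Q'\|P')\le\frac{n\omega^4}4+\E_Q\sum_{t:L_t\le4B}\lin{\x_t,\bar\m_t}^2+\E_Q\sum_{t:L_t\le4B}\lin{\x_t,\bdel_t}^2 .
\]
The three terms correspond to the variance, replication and epoch tests.

\emph{First term.} It is at most $100B\omega^3\le100c_0^3$.

\emph{Second term.} By construction, $\lin{\x_t,\bar\m_t}^2=K\gamma\|\bar\m_t\|^2\,\ind{A_t=q}$.
By Doob's inequality and~\eqref{eq:increments}, the term is at most
\[
K\gamma n'\,\E_Q\max_{j\le n}\|\m^{(j)}\|^2\le\frac{4K\gamma n'n\omega^4}d\le4\cdot400^2\,\frac{K\gamma B^2\omega^q}d\le4\cdot400^2c_0^2 .
\]

\emph{Third term.} Only informative pulls with $N_{t-1}<n$ contribute.
If $N_{t-1}=j<n$, then $\lfloor j/b\rfloor\le J-1$, and so $\bdel_t=\m^{(j)}-\m^{(b\lfloor j/b\rfloor)}$.
Let $\Gamma:=\sum_{j=0}^{n-1}\|\m^{(j)}-\m^{(b\lfloor j/b\rfloor)}\|^2$.
By~\eqref{eq:increments} and $b-1\le n/J$, we have $\E_Q\Gamma\le n^2\omega^4/(Jd)$.
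The learner chooses its arm after seeing the contexts, so we use the bound
\[
\lin{\x_t,\bdel_t}^2\le\beta\|\bdel_t\|^2\,\ind{A_t\ne1}+\sum_{i\in\{2,q\}}\big(\lin{\x_{i,t},\bdel_t}^2-\beta\|\bdel_t\|^2\big)_+ .
\]
Summed over the rounds with $N_{t-1}<n$, the first part is at most $\beta\Gamma$.
In each such round, sub-Gaussianity bounds the conditional expectation of the second part by $8e^{-\beta/2}\|\bdel_t\|^2=\|\bdel_t\|^2/T$, and $\|\bdel_t\|^2\le\Gamma$.
So the third term is at most
\[
(\beta+1)\,\E_Q\Gamma\le2\cdot400^2\,\frac{\beta B^2\omega^2}{Jd}\le2\cdot400^2c_0^2 .
\]
The three bounds sum to less than $1/8$.
\end{proof}

\section{Proof of Corollary~\ref{cor:exponents}}\label{app:cor}

Item 1 is Theorem~\ref{thm:upper} with $B=\sqrt T$.
For the other items, put $B=T^{1-\alpha}$.
Multiplying $B$ by a power of $\log T$ changes $\Phi$ by at most the same factor, and $\sqrt{dT}\le d^\alpha T^{1-\alpha}$.
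By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the exponent $\alpha$ is therefore achievable if and only if $\eps^*=\Ot((d/T)^\alpha)$ uniformly over $2\le d\le T$.
As $J=T\ge d$, the second term in~\eqref{eq:phi} can be dropped.

\emph{Item 2.}
At $d=\lceil B^{1/2}\rceil$, the value $\eps^*$ is of order $B^{-1/2}$.
So we need $B^{-(1+\alpha)/2}=\Ot(T^{-\alpha})$, that is, $1-\alpha^2\ge2\alpha$, or $\alpha\le\sqrt2-1$.
Conversely, let $\alpha=\sqrt2-1\in[1/3,1]$ and $z=d/B^{1/2}$. Then
\[
\gamma^{1/3}\eps^*\le B^{-1/2}\min\{z,z^{1/3}\}\le B^{-1/2}z^\alpha=(d/T)^\alpha .
\]

\emph{Item 3.}
With $z=d/B^{2/3}$ we have $\eps^*=B^{-1/3}\min\{z,1\}\le B^{-1/3}z^\alpha$, with equality up to a constant at $d=\lceil B^{2/3}\rceil$.
So $\alpha$ is achievable if and only if $B^{-(1+2\alpha)/3}=\Ot(T^{-\alpha})$.
This means $(1-\alpha)(1+2\alpha)\ge3\alpha$, or $\alpha\le(\sqrt3-1)/2$. \qed

\section{Technical lemmas}\label{app:tech}

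\subsection{Sequential ridge regression}

The following facts are standard in online regression~\cite[Chapter~11]{cbl}.

\begin{lemma}\label{lem:ridge}
Restricted to any initial part $I$ of a single cell, the matrix $\bH$ satisfies $\|\bH\|_\op\le2$, \ $\|\f-\bH\f\|\le1$, \ $\sum_{s'}H_{ss'}^2\le H_{ss}\le1$, \ and $\tr\bH\le\log\det\bV_I$.
\end{lemma}

\begin{proof}
Number the rounds of $I$ by $1,\dots,n$ and write $\bV_s:=\bV_{c(s)}$, with $\bV_0=\eye$.
For $\bs z\in\R^n$, let $\bv_s$ minimize $F_s(\bv):=\|\bv\|^2+\sum_{s'\le s}(z_{s'}-\lin{\x_{s'},\bv})^2$.
Then $(\bH\bs z)_s=\lin{\x_s,\bv_s}$, so $\min F_s\ge\min F_{s-1}+(z_s-(\bH\bs z)_s)^2$.
Summing gives $\|\bs z-\bH\bs z\|^2\le\min F_n$.
Evaluating $F_n$ at $\bs0$ proves the first claim, and evaluating it at $\Tstar$ with $\bs z=\f$ proves the second.
Next, $\sum_{s'}H_{ss'}^2=\x_s^\top\bV_s^{-1}(\bV_s-\eye)\bV_s^{-1}\x_s\le H_{ss}$.
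Finally, $H_{ss}=1-\det\bV_{s-1}/\det\bV_s$, which is at most $1$ and at most $\log(\det\bV_s/\det\bV_{s-1})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}

Suppose that $\zeta_s$ is conditionally centered and $1$-sub-Gaussian, and that $a_s$ is determined before $\zeta_s$ is drawn.
For fixed $\lambda,u>0$, Ville's inequality shows that with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:ville}
\Big|\sum_{s\le t}a_s\zeta_s\Big|\le\frac\lambda2\sum_{s\le t}a_s^2+\frac u\lambda\qquad\text{for all }t.
\end{equation}
The variables $W_s^2-\sigma^2$ are sub-exponential.
So there is a universal constant $C$ such that, if $|a_s|\le1$ and $\lambda\le1/C$, then with the same probability
\begin{equation}\label{eq:ville2}
\Big|\sum_{s\le t}a_s(W_s^2-\sigma^2)\Big|\le C\lambda\sum_{s\le t}a_s^2+\frac u\lambda\qquad\text{for all }t.
\end{equation}
Index each block by its scale, size and position, and each cell by its scale, arm and epoch.
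Whether round $s$ belongs to a given block, cell or call is decided before its context and noise are drawn, so the membership indicator can be absorbed in $a_s$.
We will use polynomially many bounds in $T$ and $K$.
Each fails with probability at most $2Te^{-c\ell}$ for a universal $c>0$.
A union bound then finishes the proof once $C_0$ is large enough.

\emph{(a)} Given $\cH_{t-1}$ and $A_t$, the variable $f_t+W_t$ is centered and $\sqrt2$-sub-Gaussian.
The first claim follows from the Azuma--Hoeffding inequality for each possible number of pulls, and from $|\mu_i|\le1$ before the first pull.
The next two claims are sub-Gaussian tail bounds.
The last is a Chernoff bound, as each round is an $\eps$-probe with conditional probability at most $B/(\eps T)$.

\emph{(b)} Use~\eqref{eq:ville} with $(\lambda,u)=(1/4,\ell/4)$ and with $(\lambda,u)=(2,2\ell)$.
Then use~\eqref{eq:ville2} with $\lambda=1/(C\sqrt{|I|})$ and $u=\ell/(2C)$.

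\emph{(c)} By~\cite[Theorem~1]{aps}, with probability at least $1-e^{-u}$ we have $\|\sum_{s\le t}\x_sW_s\|^2_{\bV_{[t]}^{-1}}\le\log\det\bV_{[t]}+2u$ for all $t$.
By (a), $\log\det\bV_I\le d\log(1+T\ell)$ for every $I\subseteq[\tau]$.
Taking $u=\ell/4$ gives the first claim.
For a unit vector $\bv$, the conditional expectation of $\exp(\lin{\bv,\x_s}^2/4)$ is at most $\sqrt2$.
Hence $\sum_{s\in I}\lin{\bv,\x_s}^2\le2n+4u$ with probability at least $1-e^{-u}$.
Take $u=3d+\ell/16$ and a union bound over a $\frac14$-net of the sphere of size at most $9^d$.
This bounds the operator norm by $4n+24d+\ell/2\le\ell(n+d)$.
For the last claim, apply~\eqref{eq:ville} to each coordinate with $(\lambda,u)=(1/\sqrt n,\ell/2)$ and use $\|\x_s\|_\infty^2\le\ell$.

\emph{(d)} Condition on the history at the start of the call, and assume $\bS\ne\bs0$, as there is nothing to prove otherwise.
By the definition of $h_s$, each update satisfies
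\begin{equation}\label{eq:descent}
\|\br-h_s\x_s\|^2=\|\br\|^2-h_s^2\big(2/\eta-\|\x_s\|^2\big)\le\|\br\|^2-h_s^2/\eta .
\end{equation}
Summing gives $\sum_sh_s^2\le\eta\|\bS\|^2$.
The second claim is then~\eqref{eq:ville} with $\lambda=\sqrt{\ell/\eta}/\|\bS\|$ and $u=\ell/2$.

Now suppose that $\eta\le1/(\ell d)$ and $\eta\gamma m\ge\ell/2$.
Since $m\le T$, both $\gamma$ and $\eta$ are at least $1/T$.
Given $\cH_{s-1}$, the context $\x_s$ of the uniformly drawn arm is $1$-sub-Gaussian, with covariance at least $\gamma\eye$.
The event $\eta\|\x_s\|^2>1$ has conditional probability at most $2de^{-\ell/2}$, and $\E[\lin{\x_s,\br}^4\mid\cH_{s-1}]\le16\|\br\|^4$.
By the Cauchy--Schwarz inequality,
\[
\E[h_s^2/\eta\mid\cH_{s-1}]\ge\eta\big(\gamma-4\sqrt{2d}\,e^{-\ell/4}\big)\|\br\|^2\ge\tfrac12\eta\gamma\|\br\|^2 .
\]
For the analysis, set $\br=\bs0$ if the call is interrupted.
By~\eqref{eq:descent}, the final remainder satisfies $\E\|\br\|^2\le e^{-\eta\gamma m/2}\|\bS\|^2\le e^{-\ell/4}\|\bS\|^2$.
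By Markov's inequality, $\|\br\|^2>\eta\|\bS\|^2$ has probability at most $Te^{-\ell/4}$.

\emph{(e)} Lemma~\ref{lem:ridge} and (a) give $\tr\bH\le Kkd\log(1+T\ell)\le\ell kd$.
Fix a cell and condition on the history at the start of its epoch.
Each time a round joins the cell, its pair $(\x_s,W_s)$ is drawn from the same product law, whatever happened before.
Extend these pairs by independent draws to an iid sequence of length $T$.
In this sequence the noise is independent of \emph{all} the contexts, so we may condition on the contexts and treat $\bH$ and $\f$ as fixed.
Let $\bH^\circ$ be $\bH$ with its diagonal set to zero.
Lemma~\ref{lem:ridge}, sub-Gaussian tail bounds, and~\eqref{eq:ville} with $(\lambda,u)=(1/64,\ell/64)$ show that on each of the $T$ initial parts of the sequence,
\[
(\bH\bW)_s^2\le\ell H_{ss},\qquad(\bH^\circ\bW)_s^2\le\ell H_{ss},\qquad|\f^\top(\bH+\bH^\top)\bW|\le\|\f\|^2/8+\ell .
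\]
In particular these hold on the part that is actually observed.
Summing over the at most $Kk$ cells proves the second and third claims, and shows that $\|\bH^\circ\bW\|^2\le\ell^2kd$.

For the last two claims we return to the original time order, in which $(\bH\e)_s$, $(\bH^\circ\bW)_s$ and $H_{ss}$ are determined before $W_s$ is drawn.
The fourth claim is~\eqref{eq:ville} with $(\lambda,u)=(2,2\ell)$.
For the fifth, write
\[
\bW^\top\bH\bW-\sigma^2\tr\bH=\sum_s(\bH^\circ\bW)_sW_s+\sum_sH_{ss}(W_s^2-\sigma^2).
\]
For each $k\le T$, apply~\eqref{eq:ville} to the first sum with $\lambda=1/(\ell\sqrt{kd})$, and~\eqref{eq:ville2} to the second with $\lambda=1/(C\sqrt{kd})$, both with $u=\ell/4$.
The total is at most $(\ell/2+\ell^2/4+\ell+C\ell/4)\sqrt{kd}\le\ell^2\sqrt{kd}$. \qed

\subsection{Regret after the switch}

This is the guarantee of~\cite{squarecb}. We include the short argument because our rewards are unbounded.

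\begin{lemma}\label{lem:squarecb}
\textsc{SquareCB} with the Vovk--Azoury--Warmuth forecaster, started afresh after round $\tau$, has expected regret $\Ot(\sqrt{dT})$ on every instance in $\cI(0,T)$.
\end{lemma}

\begin{proof}
Let $\bs\phi_{i,t}\in\R^{K+d}$ consist of the one-hot encoding of $i$ followed by $\x_{i,t}$.
The mean reward $g_{i,t}$ is linear in $\bs\phi_{i,t}$, with a parameter of squared norm at most $K+1$.
Let $\widehat g_{i,t}$ be the forecast for $\bs\phi_{i,t}$.
By~\cite[Theorem~11.8]{cbl}, on every sequence,
\[
\sum_{t>\tau}\Big((\widehat g_{A_t,t}-G_{A_t,t})^2-(g_{A_t,t}-G_{A_t,t})^2\Big)\le K+1+(K+d)\max_tG_{A_t,t}^2\cdot\log\Big(1+T\max_t\|\bs\phi_{A_t,t}\|^2\Big).
\]
Taking expectations and using sub-Gaussianity gives $\E\sum_{t>\tau}(\widehat g_{A_t,t}-g_{A_t,t})^2=\Ot(d)$.

Fix a round and drop its index.
Let $z_i:=g_i-\widehat g_i$, $\delta_i:=\max_j\widehat g_j-\widehat g_i$ and $\lambda:=\sqrt{T/d}$.
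\textsc{SquareCB} plays each arm other than a greedy one with probability $\pi_i=1/(K+\lambda\delta_i)$, and the greedy arm otherwise.
Thus $\sum_i\pi_i\delta_i\le K/\lambda$, and $1/\pi_i\le K+\lambda\delta_i$ for all $i$.
If $j$ is the best arm, the regret of the round, averaged over $A_t$, is
\[
\sum_i\pi_i\delta_i+(z_j-\delta_j)-\sum_i\pi_iz_i\le\frac{2K+1}\lambda+\frac\lambda2\sum_i\pi_iz_i^2 .
\]
Here we used $z_j\le\lambda\pi_jz_j^2/4+1/(\lambda\pi_j)$ and $-z_i\le\lambda z_i^2/4+1/\lambda$.
Summing over rounds gives $\Ot(T/\lambda+\lambda d)=\Ot(\sqrt{dT})$.
\end{proof}

\end{document}
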